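# EVERY INFINITE COMPACT GROUP ACTS ISOMETRICALLY WITHOUT A COMMON FIXED POINT ON A BOUNDED CLOSED CONVEX SET IN A BANACH SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that every infinite compact group acts continuously by isometries on some bounded closed convex subset of a separable Banach space with no common fixed point. The action can be chosen so that every point is moved, on average, by almost the diameter of the set. Hence the finite groups are the only compact groups whose isometric actions on closed convex sets always have a common fixed point. As applications, we obtain a periodic nonexpansive semigroup without an equilibrium, a fixed point free isometry all of whose orbits are relatively compact, and a periodic group of isometries with no Hölder continuous orbit. Each of these acts on a bounded closed convex set.

AMS Mathematics Subject Classification: 47H10, 47H20, 47H09, 22C05.

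Key words and phrases: Common fixed points, nonexpansive semigroups, compact groups, isometries, martingale transforms.

## 1. Introduction

Let $X$ be a real Banach space and let $C$ be a nonempty closed convex subset of $X$. A mapping $T:C\to C$ is nonexpansive if $\|Tx-Ty\|\le\|x-y\|$ for $x,y\in C$, and it is an isometry if equality always holds. Its fixed point set is written $F(T)$. A nonexpansive semigroup is a family $\{T(s):s\ge0\}$ of nonexpansive mappings of $C$ such that $T(0)=I$, $T(s+s')=T(s)T(s')$, and all orbits $s\mapsto T(s)x$ are continuous. Put $\mathcal F=\bigcap_{s\ge0}F(T(s))$.

In Hilbert spaces, a point of $\mathcal F$ can be computed by the hybrid methods of Nakajo and Takahashi [15], Saejung [19] and Buong [5]. All of them assume $\mathcal F\ne\emptyset$. For this, [5] refers to DeMarr's theorem [9], which gives a common fixed point in any Banach space when $C$ is compact. The convergence proof in [5] produces points $t_k\in C$ and times $s_k>0$ with

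$$s_k\to0,\qquad \|T(s_k)t_k-t_k\|/s_k\to0, \tag{1.1}$$

and then passes to a point of $\mathcal F$ by weak compactness and Opial's condition.

Other existence theorems also rest on a property of the set or of the space. Suzuki [20] showed that $\mathcal F\neq\emptyset$ whenever every nonexpansive mapping of $C$ has a fixed point. According to the recent preprint [16], this holds for all bounded $C$ in reflexive spaces. Without such assumptions even isometries can be fixed point free. Examples are the shift on the simplex of $\ell^1$ and Alspach's mapping [1] in $L^1$. In both, some orbits fail to be relatively compact.

This leads one to ask whether compactness of the motion can replace compactness of the set. The extreme case is $T(1)=I$, where every orbit is periodic and the semigroup is an action of the circle. More generally, let $G$ be a compact Hausdorff group with identity $e$ and Haar probability measure $dt$. An *isometric action* of $G$ on $C$ is a family of isometries $T(t):C\to C$, $t\in G$, such that $T(e)=I$, $T(st)=T(s)T(t)$, and $(t,x)\mapsto T(t)x$ is continuous. The question is:

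*Does every isometric action of a compact group on a closed convex set have a common fixed point?*

The answer is positive in the following cases.

(i) The mappings are affine. Then $\int_GT(t)x\,dt$ is a common fixed point. This covers strictly convex spaces and, by Mankiewicz's theorem [14], all sets with nonempty interior.

(ii) The set is weakly compact. The minimal set argument of Brodskii and Milman [4] and DeMarr [9] applies to a compact orbit.

(iii) The group is finite. Repeated averaging converges, as we recall in Theorem 2.11.

Basso [3] proved a metric analogue of (i), for isometries that preserve a suitable choice of geodesics.

We have not found the general question answered in the literature. In this paper we show that the answer is negative for *every* infinite compact group. For each $\varepsilon\in(0,1)$ we construct an isometric action on a closed convex set $C$ with

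$$\operatorname{diam}C\le1,\qquad \int_G\|T(t)x-y\|\,dt\ge1-\varepsilon\quad\forall x,y\in C. \tag{1.2}$$

The set is obtained by completing a space of finite probability trees with labels in $G$. Two trees are compared through a sequence of couplings. The $k$-th coupling must almost respect the labels, at a resolution that becomes finer with $k$. Passing from one coupling to the next is charged by relative entropy, with weight $1/k$. A single tree has finite entropy, so only finitely many resolutions matter for it, up to a small error. This gives continuity of the action. On the other hand, when one tree is moved by a random group element, approximate independence passes from each coupling to the preceding one. This gives (1.2).

Comparing probability trees together with their information structure goes back to Hoover and Keisler [11] and to the nested distance of Pflug and Pichler [17]. An isometry that turns averages into random choices appears in [1]. To pass from the metric to a norm we use a result of Capraro and Fritz [7].

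Section 2 contains the construction. In Section 3 we apply it to nonexpansive semigroups and to single isometries.

## 2. Main results

We begin with four auxiliary facts. The Euclidean norm and scalar product are written $|\cdot|$ and $\langle\cdot,\cdot\rangle$, and $E$ denotes expectation.

**Lemma 2.1** [6]. *Let $(M_j)_{j=0}^m$ and $(N_j)_{j=0}^m$ be martingales for the same filtration, with values in a Hilbert space. Suppose that $|N_0|\le|M_0|$ and $|N_{j+1}-N_j|\le|M_{j+1}-M_j|$ for all $j$. Then $\|N_m\|_4\le3\|M_m\|_4$.*

For probability densities $f,h$ on a finite probability space, let
$$\operatorname{Ent}(f|h)=E[f\log(f/h)]\in[0,\infty].$$

**Lemma 2.2.** (i) *On a product space, $\operatorname{Ent}(f|h)$ does not increase when both densities are replaced by their marginals on some of the factors.*

(ii) *For every real function $W$, we have $E[Wf]\le\operatorname{Ent}(f|h)+E[(e^W-1)h]$.*

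Part (i) is the log-sum inequality. Part (ii) follows by integrating $Wf\le f\log(f/h)-f+he^W$.

**Lemma 2.3.** *Let $G$ be an infinite compact group and let $\eta>0$. There are a continuous orthogonal representation $\rho$ of $G$ on some $\mathbb R^n$ and a unit vector $\xi(e)$ such that $\xi(g)=\rho(g)\xi(e)$ satisfies*

$$\int_G\langle\xi(tg),\xi(g')\rangle^2\,dt\le\eta\quad\forall g,g'\in G. \tag{2.1}$$

*Proof.* By invariance of Haar measure, it suffices to take $g=g'=e$. Points have measure zero, so there is a nonempty open set $U$ of measure $m(U)<\eta$. Consider the unit vector $m(U)^{-1/2}1_U$ in the regular representation on real $L^2(G)$. Its coefficient $m(tU\cap U)/m(U)$ takes values in $[0,1]$ and has integral $m(U)$. So its square has integral less than $\eta$. By the Peter–Weyl theorem, the vectors lying in finite-dimensional invariant subspaces are dense. Any sufficiently close unit vector of this kind has the required property. $\square$

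The next lemma is due to Capraro and Fritz. We include a proof of the form that we need.

**Lemma 2.4** [7]. *Let $\mathcal P$ be a convex subset of a real vector space, and let $\delta\le1$ be a pseudometric on $\mathcal P$ such that*

$$\delta(\lambda p+(1-\lambda)r,\lambda q+(1-\lambda)r)\le\lambda\delta(p,q) \tag{2.2}$$

*for $p,q,r\in\mathcal P$ and $0<\lambda<1$. Then there is an affine mapping $j$ of $\mathcal P$ into a Banach space with $\|j(p)-j(q)\|=\delta(p,q)$.*

*Proof.* Suppose that $p-q=c(p'-q')$ with $c>0$. For an integer $N\geq1$ and $0\le i\le N$, put
$$\beta=\frac c{N+c},\qquad p_i=p+\frac iN(q-p),\qquad a_i=(1-\beta)p_i+\beta p'.$$
Then $a_{i+1}=(1-\beta)p_i+\beta q'$. By (2.2), $\delta(a_i,a_{i+1})\le\beta\delta(p',q')$, while $\delta(p,a_0)\le\beta$ and $\delta(q,a_N)\le\beta$. Thus $\delta(p,q)\le2\beta+N\beta\delta(p',q')$. Letting $N\to\infty$ and then exchanging the two pairs, we get $\delta(p,q)=c\delta(p',q')$.

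Hence $\|c(p-q)\|=c\delta(p,q)$ is well defined on the linear space $\{c(p-q):c>0,\ p,q\in\mathcal P\}$. It is absolutely homogeneous, and two applications of (2.2) show that it is subadditive. Divide by its kernel, complete, and let $j(p)$ be the class of $p-p_*$ for a fixed $p_*\in\mathcal P$. $\square$

Now fix an infinite compact group $G$ and $\varepsilon\in(0,1)$. Put $R_0=1$ and $\eta_0=\varepsilon/8$. Given $R_k$ and $\eta_k$, take $\rho_k,\xi_k,n_k$ from Lemma 2.3 with $\eta=\eta_k$, and set

$$R_{k+1}=\frac{24n_k^4R_k^4}{\eta_k},\qquad \eta_{k+1}=R_{k+1}^{-2}\exp\big(-2(k+1)R_{k+1}^3\big). \tag{2.3}$$

The function
$$\ell(g,g')=\min\{1,|\xi_0(g)-\xi_0(g')|\}$$
is a continuous left-invariant pseudometric on $G$.

**Definition 2.5.** A *tree* is a finite rooted tree in which every vertex $\nu$ has a label $g_\nu\in G$, and every internal vertex has a strictly positive probability vector on its children. A single leaf is allowed. Let $\mathcal T$ be the set of trees, up to isomorphism.

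For $u\in\mathcal T$, let $\Omega_u$ be the set of leaves. It carries the probability $P_u$ obtained by multiplying the probabilities along each branch. We use two operations.

(a) For $t\in G$, the tree $tu$ is obtained by replacing each label $g_\nu$ by $tg_\nu$. It has the same probability space as $u$.

(b) For positive $\lambda_i$ with sum one, $\lambda_1u_1\oplus\dots\oplus\lambda_mu_m$ has a new root labelled $e$. Disjoint copies of the $u_i$ are attached to this root with probabilities $\lambda_i$.

Let $\phi\in L^2(P_u)$, and let $\bar\phi(\nu)$ be its conditional mean over the leaves below $\nu$. For an internal vertex $\nu$, define $\Delta_\nu\phi$ to be $\bar\phi(\mu)-\bar\phi(\nu)$ on the leaves below each child $\mu$ of $\nu$, and zero elsewhere. The $\Delta_\nu$ are mutually orthogonal projections, and $\sum_\nu\Delta_\nu\phi=\phi-E\phi$. For $k\ge1$ put

$$A_k^u\phi=\sum_{\nu\text{ internal}}(\Delta_\nu\phi)\,\xi_k(g_\nu)\in L^2(P_u;\mathbb R^{n_k}).$$

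Each coordinate of $A^u_k$ is a self-adjoint operator. Writing $(\cdot,\cdot)$ for the scalar product of $L^2$, we have

$$(A_k^u\phi,A_k^u\phi')=(\phi-E\phi,\phi'),\qquad A_k^{tu}\phi=\rho_k(t)A_k^u\phi. \tag{2.4}$$

On products of leaf spaces, $E$ will always refer to the product probability.

**Definition 2.6.** A *coupling* of trees $u,v$ is a function $f\ge0$ on $\Omega_u\times\Omega_v$ whose mean in either variable is identically one. It is the kernel of the operator
$$Q_f\psi(\omega)=\sum_{\omega'}f(\omega,\omega')\psi(\omega')P_v(\omega').$$
This operator preserves constants and means, and it is a contraction in $L^2$. It acts coordinatewise on vector-valued functions. Let $D_kf$ be the $\mathbb R^{n_k}$-valued kernel of
$$A_k^uQ_f-Q_fA_k^v.$$
For the independent coupling $f=1$ we have $D_kf=0$.

A *chain* is a sequence $\mathbf f=(f_k)_{k\ge1}$ of couplings with $f_k=1$ for all large $k$. Its cost is

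$$J_{u,v}(\mathbf f)=E[\ell(g_\omega,g_{\omega'})f_1]+\sum_{k\ge1}\Big(\frac1k\operatorname{Ent}(f_k|f_{k+1})+R_k^2\,E|D_kf_k|\Big). \tag{2.5}$$

Finally, put $d(u,v)=\inf_{\mathbf f}J_{u,v}(\mathbf f)$.

For a finitely supported probability $p$ on $\mathcal T$, write $[p]=\bigoplus_{p(u)>0}p(u)u$. The point mass at $u$ is written $1_u$.

**Lemma 2.7.** *The function $d$ is a pseudometric on $\mathcal T$, bounded by $1$. For trees $u,v,w$, finitely supported probabilities $p,q$, and $0<\lambda<1$, it has the following properties:*

(i) *$d(tu,tv)=d(u,v)$ for $t\in G$, and $d(tu,u)\to0$ as $t\to e$;*

(ii) *$d(\lambda u\oplus(1-\lambda)w,\ \lambda v\oplus(1-\lambda)w)\le\lambda d(u,v)$;*

(iii) *$d([1_u],u)=0$ and $d(\lambda[p]\oplus(1-\lambda)[q],\ [\lambda p+(1-\lambda)q])=0$.*

*Proof.* The chain with all $f_k=1$ gives $d\le1$. Transposing the couplings gives symmetry.

Next we record a sufficient condition for zero distance. Let $y,z$ be trees, and let $\pi:\Omega_y\to\Omega_z$ preserve probability and leaf labels. Suppose that

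$$A_k^y(\psi\circ\pi)=(A_k^z\psi)\circ\pi\quad\text{for all }k,\psi. \tag{2.6}$$

The kernel $f$ of $\psi\mapsto\psi\circ\pi$ is then a coupling with $D_kf=0$ for all $k$. The chain equal to $f$ for $k\le N$ and to $1$ for $k>N$ costs $\operatorname{Ent}(f|1)/N$. Hence $d(y,z)=0$. In particular $d(u,u)=0$. We write $\iota_u$ for the coupling given by the identity of $\Omega_u$.

For the triangle inequality, let $\mathbf f$ and $\mathbf h$ be chains for $(u,v)$ and $(v,w)$. The function
$$\theta_k(\omega,\omega',\omega'')=f_k(\omega,\omega')h_k(\omega',\omega'')$$
is a probability density having $f_k$ and $h_k$ as marginals. Its marginal $f_k*h_k$ on $\Omega_u\times\Omega_w$ is the kernel of $Q_{f_k}Q_{h_k}$. These marginals form a chain. By Lemma 2.2(i),
$$\operatorname{Ent}(f_k*h_k|f_{k+1}*h_{k+1})\le\operatorname{Ent}(\theta_k|\theta_{k+1})=\operatorname{Ent}(f_k|f_{k+1})+\operatorname{Ent}(h_k|h_{k+1}).$$
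With $*$ denoting composition of kernels, we also have
$$D_k(f_k*h_k)=(D_kf_k)*h_k+f_k*(D_kh_k).$$
Since $f_k,h_k$ are couplings, this gives $E|D_k(f_k*h_k)|\le E|D_kf_k|+E|D_kh_k|$. The first term of (2.5) is handled by integrating the triangle inequality for $\ell$ against $\theta_1$. Thus $d(u,w)\le d(u,v)+d(v,w)$.

(i) Replacing $(u,v)$ by $(tu,tv)$ multiplies $D_kf_k$ by the orthogonal matrix $\rho_k(t)$. So it does not change the cost of any chain.

For the pair $(tu,u)$, use the chain equal to $\iota_u$ for $k\le N$ and to $1$ afterwards. Its cost is continuous in $t$ and equals $\operatorname{Ent}(\iota_u|1)/N$ at $t=e$. Since $N$ is arbitrary, $d(tu,u)\to0$.

(ii) Denote the two trees by $y$ and $z$. For a coupling $f$ of $u,v$, define a coupling $\tilde f$ of $y,z$ by
$$\tilde f=f/\lambda\ \text{ on }\Omega_u\times\Omega_v,\qquad \tilde f=\iota_w/(1-\lambda)\ \text{ on }\Omega_w\times\Omega_w,$$
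and $\tilde f=0$ elsewhere. Its operator acts as $Q_f$ on the first block and as the identity on the second. It preserves block constants and block means, so it intertwines the projections at the two roots. Both roots have label $e$. Therefore $D_k\tilde f=(D_kf)/\lambda$ on $\Omega_u\times\Omega_v$, and $D_k\tilde f=0$ elsewhere. That block has product probability $\lambda^2$, so
$$E|D_k\tilde f|=\lambda E|D_kf|,\qquad E[\ell\tilde f]=\lambda E[\ell f],\qquad \operatorname{Ent}(\tilde f|\tilde h)=\lambda\operatorname{Ent}(f|h).$$
Let $\mathbf f$ be a chain with $f_k=1$ for $k\ge N$. The chain equal to $\tilde f_k$ for $k\le N$ and to $1$ afterwards costs
$$\lambda J_{u,v}(\mathbf f)+\operatorname{Ent}(\tilde1|1)/N.$$
Let $N\to\infty$ and take the infimum over $\mathbf f$.

(iii) Let $y=\lambda[p]\oplus(1-\lambda)[q]$ and $z=[\lambda p+(1-\lambda)q]$. For each $u$ in the support of $p+q$, let $\pi$ identify the attached copies of $\Omega_u$ in $y$ with the attached copy in $z$. This mapping preserves probability and leaf labels.

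Let $\psi$ be a function on $\Omega_z$, with restriction $\psi_u$ to that copy. The vertices above the attached copies all have label $e$, so their differences telescope. Hence, on each copy of $\Omega_u$, both sides of (2.6) equal
$$(E\psi_u-E\psi)\,\xi_k(e)+A_k^u\psi_u,$$
where $E\psi_u$ is taken with respect to $P_u$. It follows that $d(y,z)=0$. The same condition (2.6) holds for $[1_u]$ and $u$, because a root with one child has zero projection. $\square$

It remains to bound $d$ from below. For a coupling $f$ of $u,v$, put
$$\operatorname{Cov}_f(\phi,\psi)=E[\phi(\omega)\psi(\omega')(f-1)].$$

**Lemma 2.8.** *Let $|\phi|\le1$ on $\Omega_u$ and $|\psi|\le1$ on $\Omega_v$. For $k\ge1$ and $R>0$, put*

$$a=(A_k^u\phi)\,1_{\{|A_k^u\phi|\le R\}},\qquad b=(A_k^v\psi)\,1_{\{|A_k^v\psi|\le R\}}. \tag{2.7}$$

*Then every coupling $f$ satisfies*
$$|\operatorname{Cov}_f(\phi,\psi)|\le\frac{18}R+R\,E|D_kf|+E\big[|\langle a(\omega),b(\omega')\rangle|f\big].$$

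*Proof.* Reveal the branch of $u$ one step at a time. For the resulting filtration, consider the martingales
$$M_j=E\phi+\sum_{\operatorname{depth}\nu<j}\Delta_\nu\phi,\qquad N_j=\sum_{\operatorname{depth}\nu<j}(\Delta_\nu\phi)\xi_k(g_\nu).$$
Their increments have the same length, and $N_0=0$. Lemma 2.1 gives $\|A_k^u\phi\|_4\le3$. Consequently
$$\|A_k^u\phi-a\|_2\le\|A_k^u\phi\|_4^2/R\le9/R.$$
Similarly $\|A_k^v\psi-b\|_2\le9/R$.

By (2.4), $\operatorname{Cov}_f(\phi,\psi)=(A_k^u\phi,A_k^uQ_f\psi)$. We split this as
$$(A_k^u\phi-a,A_k^uQ_f\psi)+E[\langle a,D_kf\rangle\psi]+(a,Q_f(A_k^v\psi-b))+E[\langle a,b\rangle f].$$
Since $\|A_k^uQ_f\psi\|_2\le1$ and $\|a\|_2\le1$, the first and third terms are each at most $9/R$ in absolute value. The second is at most $R\,E|D_kf|$ in absolute value. $\square$

**Lemma 2.9.** *For all trees $u,v$, we have $\int_Gd(tu,v)\,dt\ge1-\varepsilon$.*

*Proof.* Fix $\sigma\in(0,1)$. The function $t\mapsto d(tu,v)$ is continuous by Lemma 2.7(i). For a fixed chain of finite cost, $t\mapsto J_{tu,v}(\mathbf f)$ is also continuous. By compactness, we can choose chains $\mathbf f^t$, constant on the members of a finite Borel partition of $G$, such that

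$$J_{tu,v}(\mathbf f^t)\le d(tu,v)+\sigma\le2. \tag{2.8}$$

Define
$$\alpha_k=\sup_{|\phi|\le1,\ |\psi|\le1}\int_G|\operatorname{Cov}_{f_k^t}(\phi,\psi)|\,dt,$$
where $\phi$ and $\psi$ do not depend on $t$.

Let $k\ge0$, and let $a:\Omega_u\to\mathbb R^{n_k}$ and $b:\Omega_v\to\mathbb R^{n_k}$ be bounded by $R_k$. Put
$$Y_t=\langle\rho_k(t)a(\omega),b(\omega')\rangle.$$
In coordinates, $Y_t^2$ is a sum of $n_k^4$ terms $c(t)\,a_i(\omega)a_{i'}(\omega)\,b_j(\omega')b_{j'}(\omega')$ with $|c(t)|\le1$. Hence

$$\int_GE[Y_t^2f_{k+1}^t]\,dt\le\int_GE[Y_t^2]\,dt+n_k^4R_k^4\alpha_{k+1}. \tag{2.9}$$

We claim that

$$\alpha_k\le24/R_k\quad\forall k\ge1. \tag{2.10}$$

Only finitely many chains are used, so $\alpha_k=0$ for large $k$. We proceed by downward induction. Assume (2.10) for $k+1$, and write $R=R_k$. Given $|\phi|,|\psi|\le1$, take $a,b$ from (2.7) and define $Y_t$ as above.

Pointwise, $|Y_t|\le|\langle\rho_k(t)A_k^u\phi,A_k^v\psi\rangle|$. The products $\Delta_\nu\phi(\omega)\Delta_\mu\psi(\omega')$ are mutually orthogonal, where $\nu$ and $\mu$ range over the internal vertices of $u$ and $v$. Therefore (2.1) gives
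$$\int_GE[Y_t^2]\,dt\le\sum_{\nu,\mu}\|\Delta_\nu\phi\|_2^2\|\Delta_\mu\psi\|_2^2\int_G\langle\xi_k(tg_\nu),\xi_k(g_\mu)\rangle^2dt\le\eta_k.$$
By (2.3) and the induction hypothesis, the last term in (2.9) is also at most $\eta_k$. The Cauchy–Schwarz inequality now yields

$$\int_GE[|Y_t|f_{k+1}^t]\,dt\le\sqrt{2\eta_k}=\sqrt2\,R^{-1}e^{-kR^3}. \tag{2.11}$$

Apply Lemma 2.2(ii) with $W=kR|Y_t|$. Since $0\le W\le kR^3$, we have $e^W-1\le We^{kR^3}$. By (2.8), $\operatorname{Ent}(f_k^t|f_{k+1}^t)\le2k$. Thus

$$E[|Y_t|f_k^t]\le\frac2R+e^{kR^3}E[|Y_t|f_{k+1}^t]. \tag{2.12}$$

Next apply Lemma 2.8 to the pair $(tu,v)$. By (2.4), the truncated functions for this pair are $\rho_k(t)a$ and $b$. For the same pair, (2.8) gives $E|D_kf_k^t|\le2/R^2$. Hence
$$|\operatorname{Cov}_{f_k^t}(\phi,\psi)|\le\frac{20}R+E[|Y_t|f_k^t].$$
Integrating and using (2.11) and (2.12), we obtain $\alpha_k\le(22+\sqrt2)/R\le24/R$. This proves (2.10).

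Finally, take $k=0$, $a(\omega)=\xi_0(g_\omega)$ and $b(\omega')=\xi_0(g_{\omega'})$ in (2.9). By (2.1), (2.3) and (2.10),
$$\int_GE[Y_t^2f_1^t]\,dt\le2\eta_0.$$
If $\ell(tg_\omega,g_{\omega'})<1$, then $Y_t>1/2$. So $\ell(tg_\omega,g_{\omega'})\ge1-4Y_t^2$ everywhere. Keeping only the first term of (2.5), we get from (2.8)
$$\int_Gd(tu,v)\,dt+\sigma\ge1-8\eta_0=1-\varepsilon.$$
Let $\sigma\to0$. $\square$

**Theorem 2.10.** *Let $G$ be an infinite compact group and let $0<\varepsilon<1$. Then there exist a nonempty closed convex subset $C$ of a separable Banach space and an isometric action of $G$ on $C$ satisfying (1.2). In particular, this action has no common fixed point. The Banach space can be taken to be the space of continuous functions on $[0,1]$.*

*Proof.* Let $\mathcal P$ be the convex set of finitely supported probabilities on $\mathcal T$, and put $\delta(p,q)=d([p],[q])$. Parts (ii) and (iii) of Lemma 2.7 give (2.2). Let $j$ be the affine mapping from Lemma 2.4, and write $\hat u=j(1_u)$.

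By Lemma 2.7(iii), $\|\hat u-\hat v\|=d(u,v)$ and $j(p)=\widehat{[p]}$. Thus $\{\hat u:u\in\mathcal T\}=j(\mathcal P)$ is convex. Its closure $C_*$ is convex and has diameter at most one.

By Lemma 2.7(i), the formula $T(t)\hat u=\widehat{tu}$ defines isometries that satisfy the group law and have continuous orbits. They extend to $C_*$. Every orbit mapping in $C_*$ is a uniform limit of continuous ones, so it is continuous. As the $T(t)$ are isometries, the action is jointly continuous. Lemma 2.9 and density give (1.2) on $C_*$.

To obtain separability, let $K_0$ consist of one point of $C_*$. Let $K_{m+1}$ be the closed convex hull of $\bigcup_{t\in G}T(t)K_m$. These sets are compact and increasing. The closure $C$ of their union is separable, convex and invariant, and it inherits (1.2). The last assertion follows by applying the Banach–Mazur theorem to its closed linear span. $\square$

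The number $1-\varepsilon$ in (1.2) cannot be replaced by $1$, because $\|T(t)x-x\|$ is small near $t=e$.

**Theorem 2.11.** *For a compact group $G$, the following statements are equivalent:*

(a) *$G$ is finite;*

(b) *every isometric action of $G$ on a nonempty closed convex subset of a Banach space has a common fixed point;*

(c) *every isometric action of $G$ on a nonempty bounded closed convex subset $C$ of a Banach space satisfies $\inf_{x\in C}\sup_{t\in G}\|T(t)x-x\|=0$.*

*Proof.* Clearly (b) implies (c), and (c) implies (a) by Theorem 2.10.

Suppose that $G$ has $n$ elements. Put
$$r(x)=\max_t\|T(t)x-x\|,\qquad Mx=\frac1n\sum_tT(t)x.$$
For every $s\in G$, we have $\|Mx-T(s)x\|\le(1-1/n)r(x)$, since one term of the average is $T(s)x$ itself. Applying the isometries gives $\|T(t)Mx-T(s)x\|\le(1-1/n)r(x)$ for all $s,t$. Averaging over $s$, we get $r(Mx)\le(1-1/n)r(x)$. Also $\|Mx-x\|\le r(x)$. Hence $\{M^kx\}$ converges to a point at which $r$ vanishes. $\square$

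## 3. Applications

Taking $G=\mathbb R/\mathbb Z$, we see that periodicity of all orbits does not imply $\mathcal F\ne\emptyset$.

**Theorem 3.1.** *Let $0<\varepsilon<1$. There exist a nonempty closed convex set $C$ of diameter at most one in a separable Banach space and a nonexpansive semigroup $\{T(s):s\ge0\}$ on $C$ such that:*

(i) *each $T(s)$ is a surjective isometry, and $T(1)=I$;*

(ii) *$\int_0^1\|T(s)x-x\|\,ds\ge1-\varepsilon$ for every $x\in C$;*

(iii) *$F(T(s))\ne\emptyset$ if and only if $s$ is rational;*

(iv) *for every sequence $\{x_k\}\subset C$, the set of $s$ for which $\|T(s)x_k-x_k\|\to0$ has Lebesgue measure zero.*

*Proof.* Theorem 2.10 gives (i) and (ii), with $T(s)$ defined for all real $s$.

If $s$ is rational, then $T(s)$ generates a finite group, and Theorem 2.11 applies. If $s$ is irrational, its multiples are dense in $\mathbb R/\mathbb Z$. A fixed point of $T(s)$ would then be a common fixed point, contrary to (ii).

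The real numbers $s$ with $\|T(s)x_k-x_k\|\to0$ form a Borel subgroup of $\mathbb R$. If it had positive measure, it would be all of $\mathbb R$ by Steinhaus' theorem. Dominated convergence would then contradict (ii). $\square$

With $s_k=1/k$ and $t_k\in F(T(s_k))$, the quotient in (1.1) is identically zero. Nevertheless, by (iv), no iteration method for this semigroup can make the residuals tend to zero on a set of times of positive measure.

For a single mapping we have the following consequence.

**Theorem 3.2.** *There exist a nonempty bounded closed convex subset $C$ of a separable Banach space and a surjective isometry $T:C\to C$ such that every orbit $\{T^nx:n\in\mathbb Z\}$ is relatively compact and $F(T)=\emptyset$. For every $x_0\in C$, the Mann sequence $x_{k+1}=(x_k+Tx_k)/2$ has no norm convergent subsequence.*

*Proof.* Take $T=T(\sqrt2)$ in Theorem 3.1. Each orbit lies in a continuous image of the circle, and $F(T)=\emptyset$ by (iii). By Ishikawa's theorem [12], this Mann sequence satisfies $\|x_k-Tx_k\|\to0$ for any nonexpansive self-mapping of a bounded closed convex set. So any norm cluster point would be a fixed point. $\square$

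Our last application concerns generators. By Kōmura's theorem [13], every nonexpansive semigroup on a closed convex subset of a Hilbert space has a densely defined generator. Baillon [2] and Reich [18] obtained generation theorems in classes of smooth Banach spaces; see [10] for an account of the general problem. No such theorem holds in all Banach spaces, even for periodic groups of isometries.

Following [8], we say that an accretive operator $B$ *generates* a semigroup $S$ on $K$ if $\overline{D(B)}=K$, the range of $I+\lambda B$ contains $K$ for small $\lambda>0$, and
$$S(s)x=\lim_{n\to\infty}\Big(I+\frac snB\Big)^{-n}x\quad\forall x\in K,\ s>0.$$

**Theorem 3.3.** *Let $\gamma:(0,1]\to(0,\infty)$ satisfy $\gamma(s)\to0$ as $s\to0$. Then there exist a nonempty bounded closed convex subset $K$ of a separable Banach space and an isometric action $S$ of $\mathbb R/\mathbb Z$ on $K$ such that*

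$$\limsup_{s\downarrow0}\frac{\|S(s)x-x\|}{\gamma(s)}=\infty\quad\forall x\in K. \tag{3.1}$$

*For $\gamma(s)=1/(1+\log(1/s))$, no orbit is Hölder continuous or differentiable at any time, and $S$ is not generated by any accretive operator.*

*Proof.* Take $C\subset X$ and $T$ from Theorem 3.1 with $\varepsilon=1/2$. Choose positive integers $q_n\to\infty$ such that $\gamma(s)\le4^{-n}$ for $0<s\le1/q_n$. In $c_0(X)$, put
$$K=\{(2^{-n}x_n)_{n\ge1}:x_n\in C\},\qquad S(s)(2^{-n}x_n)_n=(2^{-n}T(q_ns)x_n)_n.$$
The set $K$ is bounded, closed and convex. The action is isometric, and it is continuous because the tails of elements of $K$ are uniformly small.

Let $x=(2^{-n}x_n)_n\in K$. By Theorem 3.1(ii), there is $s_n\in(0,1/q_n]$ with $\|T(q_ns_n)x_n-x_n\|\ge1/2$. Then $\|S(s_n)x-x\|/\gamma(s_n)\ge2^{n-1}$, which proves (3.1).

For the logarithmic $\gamma$, apply (3.1) at each point of an orbit. This excludes Hölder continuity and differentiability at that time. Suppose that $B$ generates $S$, and take $y\in Bx$. The resolvent $(I+\lambda B)^{-1}$ is nonexpansive and maps $x+\lambda y$ to $x$, so it moves $x$ by at most $\lambda\|y\|$. Iterating gives $\|S(s)x-x\|\le s\|y\|$, which contradicts (3.1). $\square$

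All the sets constructed here have empty interior, as they must by [14]. Our results make no assertion about nonexpansive semigroups defined on a whole Banach space.
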